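# Boolean Low Rank Approximation Needs Exponentially More Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Boolean low rank approximation one is given $A\in\{0,1\}^{n\times d}$ and seeks a matrix of Boolean rank $k$ that disagrees with $A$ in as few entries as possible. Ban, Bhattiprolu, Bringmann, Kolev, Lee and Woodruff gave an approximation scheme whose running time is doubly exponential in $k$. They observed that this dependence is necessary if the output must have rank $k$. For other low rank problems, a moderately larger output rank leads to much faster algorithms. We ask how much extra rank removes the double exponential, and show the following.

1. Output rank $O(2^k\log(1/\varepsilon))$ suffices for a $(1+\varepsilon)$-approximation in time $(nd)^{O(1/\varepsilon^2)}$. This follows from standard clustering arguments.
2. Our main result is that exponentially larger rank is also necessary. Under the randomized Exponential Time Hypothesis, for every $\delta>0$ there is $\delta'>0$ such that no algorithm with output rank $2^{k^{\delta'}}$ and running time $2^{2^{k^{1-\delta}}}\mathrm{poly}(nd)$ achieves any finite approximation factor.

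The proof also shows that it is quasi-NP-hard to color a $\mathrm{polylog}(n)$-colorable graph with $2^{(\log n)^{\Omega(1)}}$ colors.

## 1 Introduction

The *Boolean rank* $\mathrm{rank}_B(A)$ is the least $k$ for which $A=UV$ with $U\in\{0,1\}^{n\times k}$ and $V\in\{0,1\}^{k\times d}$, where the product uses $\langle x,y\rangle=\bigvee_i x_i\wedge y_i$. Equivalently, it is the least number of all-ones submatrices, or *rectangles*, that cover the ones of $A$. We write $\mathrm{OPT}_k=\min\|A-UV\|_0$, where the minimum is over all $U,V$ of these dimensions.

*Algorithms with rank exactly $k$.* Ban et al. [BBB+19] and, independently, Fomin et al. [FGL+18] compute a $(1+\varepsilon)$-approximation in time $(1/\varepsilon)^{2^{O(k)}/\varepsilon^2}$ times an almost linear function of $nd$. Ban et al. note that the double exponential is unavoidable. Any approximation algorithm decides whether $\mathrm{OPT}_k=0$, and Chandran, Issac and Karrenbauer [CIK16] showed that this takes time $2^{2^{\Omega(k)}}$ under ETH. This argument does not apply to an algorithm that may output rank $2k$.

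*Bicriteria algorithms.* Elsewhere, such slack is very useful. For entrywise $\ell_p$ error with $1\le p<2$, output rank $3k$ removes the assumption of bounded entries [BBB+19] and gives a scheme with running time $2^{\mathrm{poly}(k/\varepsilon)}+\mathrm{poly}(nd)$ [MW21]. For $2<p<\infty$, output rank $\mathrm{poly}(k,1/\varepsilon,\log d)$ gives polynomial time [WY23]. Over $\mathbb F_2$, output rank $O(k\log n)$ gives a constant factor in singly exponential time [KPRW19]. This suggests the following question.

*How large must the output rank be before Boolean low rank approximation stops being doubly exponential in $k$?*

### 1.1 Our Results

**Definition 1 (Bicriteria Boolean Rank-$k$ Approximation).** An $(\alpha,K)$-approximation algorithm is given $A$ and $k$. With probability at least $2/3$, it outputs $U\in\{0,1\}^{n\times K}$ and $V\in\{0,1\}^{K\times d}$ with $\|A-UV\|_0\le\alpha\cdot\mathrm{OPT}_k$.

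#### 1.1.1 Algorithms

A matrix of Boolean rank $k$ has at most $2^k$ distinct columns. One can therefore ignore the Boolean structure and simply cluster the columns. We record the outcome as a benchmark.

**Proposition 1.** For $\varepsilon\in(0,1/2)$ there is a $(1+\varepsilon,\,O(2^k\log(1/\varepsilon)))$-approximation algorithm with running time $(nd)^{O(1/\varepsilon^2)}$.

#### 1.1.2 Hardness

Our main theorem shows that this benchmark is optimal up to the power of $k$ in the exponent. Logarithms are to base two.

**Theorem 1 (Rank gap).** There are a constant $C$ and a randomized algorithm with the following property. Given a 3-CNF formula $\varphi$ with $N\ge2$ clauses and an integer $K\ge4$, let
$$k=\lceil(\log K)^C\log N\rceil .$$
In time $2^{O(k)}$ the algorithm outputs a square binary matrix $A$ such that:

- if $\varphi$ is satisfiable, then $\mathrm{rank}_B(A)\le k$;
- otherwise, $\mathrm{rank}_B(A)>K$ with probability at least $0.99$.

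**Theorem 2 (Bicriteria hardness).** Assume that 3-SAT has no randomized $2^{N^{o(1)}}$-time algorithm, which is implied by randomized ETH. Let $\alpha$ be any finite function of the input.

1. For every $\delta\in(0,1)$ there is $\delta'>0$ such that no $(\alpha,2^{k^{\delta'}})$-approximation algorithm runs in time $2^{2^{k^{1-\delta}}}\mathrm{poly}(nd)$.
2. No $(\alpha,\mathrm{poly}(k))$-approximation algorithm runs in time $2^{2^{k/(\log k)^{C+2}}}\mathrm{poly}(nd)$.

Our $\delta'$ is small. We do not determine whether output rank $2^{\Omega(k)}$ is necessary.

#### 1.1.3 Additional Results

Section 5 derives three further consequences. Theorem 2 also holds for edge clique cover, whose exact version is doubly exponential by [CPP16]. Given the truth table of a two-party function on $\ell$-bit inputs, it is quasi-NP-hard to distinguish nondeterministic communication complexity $O(\log\ell)$ from $\ell^{\Omega(1)}$. Finally, we obtain the coloring result stated in the abstract.

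#### Related Work

Hardness of approximating Boolean rank goes back to Simon's reduction from coloring [Sim90]. Chalermsook et al. [CHHK14] obtained the factor $n^{1-\varepsilon}$. There $k$ is polynomially related to $n$, so the gap is polynomial in $k$ and the implied time bound is only singly exponential.

For coloring $\chi$-colorable graphs, Khot [Kho01] proved hardness with $\chi^{\Omega(\log\chi)}$ colors. Exponential gaps are known for constant $\chi$ [Hua13, WZ20]. They rest on long codes, which are far too large here, since a matrix of Boolean rank $k$ has at most $2^k$ distinct rows. We know of no earlier exponential gap for graphs when $\chi$ is polylogarithmic in the number of vertices.

### 1.2 Our Techniques

We construct a test that asks one question to each of $m\approx\log K$ provers and prescribes a one-bit answer for each. For a satisfiable formula, there are $\mathrm{poly}(m)$ proofs such that every outcome of the test is passed by one of them. For an unsatisfiable formula, every proof passes with probability at most $2^{1-m}$. The questions must have only $\mathrm{poly}(m)\log N$ bits.

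The outer structure is Chan's direct sum [Cha16]. It uses $m$ blocks of Label Cover questions, and prover $b$ is tested against all the others in block $b$. Three further steps are needed.

*A short code.* The analysis needs a hypercontractive inequality for moments of order $m$. The Reed–Muller short code [BGH+15, DG15] would supply it with questions of length $m^{\Theta(\log m)}$. We instead encode a label by the graph of a univariate polynomial and impose linear constraints on power sums. Every sparse solution of these constraints is described by a few algebraic functions, which play the role of long code coordinates.

Reconstruction of algebraic functions goes back to Ar et al. [ALRS98]. We recall the argument through power sums and Hankel matrices in characteristic two from OpenAI's hardness proof for the closest vector problem [Ope26], and claim no novelty for Lemma 1. Our step is to deduce hypercontractivity from it.

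*Shared noise.* Characters that are not sparse are removed by adding products of random linear forms, as in [DG15]. Each first factor of such a product doubles the number of honest proofs, so separate noise for each block would require $2^{\Omega(m)}$ of them. We share $O(\log m)$ first factors among all blocks, using a separating set system.

*Covering the remaining ones.* The matrix $A$ has a zero wherever two outcomes of the test conflict, as in the graph of [FGL+96]. Honest proofs cover its diagonal, but all the other ones must be covered too. We tag the $m$ questions of each outcome with points on a line, using a different line for each outcome. Two outcomes then share at most one tag, and $O(\log m)$ hashed bits can certify that they do not conflict.

**Paper Outline.** Section 2 gives preliminaries. Section 3 proves Proposition 1, Section 4 proves Theorems 1 and 2, and Section 5 gives the additional results.

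## 2 Preliminaries

Norms of functions are taken with respect to the uniform probability measure.

**Fact 1 (Label Cover [Fei98, Raz98]).** There is $\kappa>0$ with the following property. Given $s\ge1$ and a 3-CNF formula with $N$ clauses, one can construct in time $N^{O(s)}$ a bipartite graph with a map $\pi_e:[7^s]\to[2^s]$ on each edge $e=(u,v)$, such that:

- If the formula is satisfiable, some labeling $\lambda$ has $\pi_e(\lambda(v))=\lambda(u)$ on every edge.
- Otherwise, let $t\ge1$ and sample $t$ independent uniform edges $e_j=(u_j,v_j)$. If one party labels $(u_j)_j$ and another labels $(v_j)_j$, each seeing only its own tuple, then all $t$ constraints hold with probability at most $2^{-\kappa st}$.

This is the $s$-fold parallel repetition of the clause–variable game.

**Fact 2 (Bonami's inequality [O'D14, Chapter 9]).** For independent uniform signs $\epsilon_i$ and $p\ge2$,
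$$\Big\|\sum_S a_S\prod_{i\in S}\epsilon_i\Big\|_p^2\le\sum_S(p-1)^{|S|}a_S^2 .$$

**Fact 3 (Vandermonde).** Let $S$ be a set of at most $J+1$ elements of a field. If $\sum_{\theta\in S}\theta^j=0$ for all $0\le j\le J$, where $0^0=1$, then $S$ is empty.

**Parameters.** Let $f\ge2$, $I=\mathbb F_2^f\setminus\{0\}$ and $m=|I|\ge3$. Put
$$t=2m^2+4m,\qquad J=2mt .$$
Let $s$ be least with $2^{\kappa s}\ge2mt$, and let $q$ be the least power of two exceeding both $7^s$ and $(t+1)Jt$. Then $q=\mathrm{poly}(m)$. By composing with a fixed surjection, we regard each $\pi_e$ as a map $\mathbb F_q\to[2^s]$. Fix distinct points $p_1,\dots,p_t\in\mathbb F_q$.

## 3 Bicriteria Algorithm

*Proof of Proposition 1.* If $2^k\ge d$, output the trivial factorization of $A$. Otherwise, for a set $S$ of centers, let $\mathrm{cost}(S)$ be the sum over the columns of $A$ of the Hamming distance to the nearest center. Some $2^k$ centers have cost at most $\mathrm{OPT}_k$.

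Call the coordinatewise majority of a multiset of $O(1/\varepsilon^2)$ columns a *candidate*. By the rank-one case of the sampling theorem in [BBB+19, Section 4.1], every cluster has a candidate whose cost is within a factor $1+\varepsilon/2$ of its best center. Hence some set $S^*$ of at most $2^k$ candidates has cost at most $(1+\varepsilon/2)\mathrm{OPT}_k$.

Start from a constant-factor solution $S$ to $2^k$-median [CGTS02]. Repeatedly add the candidate that lowers the cost most, as in [HT16]. The gain from adding all of $S^*$ is at most the sum of the gains of its members. So each step gains at least $2^{-k}(\mathrm{cost}(S)-\mathrm{cost}(S^*))$, and after $O(2^k\log(1/\varepsilon))$ steps the cost is at most $(1+\varepsilon)\mathrm{OPT}_k$. Let $U$ list the centers and let $V$ select a nearest center for each column. ∎

## 4 Hardness

### 4.1 A Short Code from Power Sums

A *table* is an element of $\mathcal T=\mathbb F_2^{\mathbb F_q\times\mathbb F_q}$. We identify tables with subsets of $\mathbb F_q\times\mathbb F_q$, and write the characters of $\mathcal T$ as $\chi_\beta(z)=(-1)^{\langle\beta,z\rangle}$. The *fibers* and *height* of $\beta$ are
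$$\beta_p=\{w:(p,w)\in\beta\},\qquad h(\beta)=\max_p|\beta_p| .$$

Let $\mathcal B$ consist of those $\beta$ such that, for every $0\le j\le J$, the function $p\mapsto\sum_{w\in\beta_p}w^j$ is given by a polynomial $s_j^\beta\in\mathbb F_q[Z]$ of degree at most $jt$. This polynomial is unique because $Jt<q$. The set $\mathcal B$ is an $\mathbb F_2$-subspace, computable by linear algebra, and $s_j^\beta$ is additive in $\beta$. The graph of every polynomial of degree less than $t$ lies in $\mathcal B$.

Fix an algebraic closure $\mathbb K$ of $\mathbb F_q(Z)$.

**Lemma 1.** If $\beta\in\mathcal B$ and $h(\beta)\le t$, then there is $S(\beta)\subset\mathbb K$ with $|S(\beta)|\le h(\beta)$ and $\sum_{\theta\in S(\beta)}\theta^j=s_j^\beta$ for all $0\le j\le J$.

*Proof.* Write $h=h(\beta)$ and $s_j=s_j^\beta$. The case $h=0$ is trivial. Consider the matrix $H=(s_{i+j})$ with $0\le i\le h$ and $0\le j\le J-h$.

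At each $p\in\mathbb F_q$, the matrix $H(p)$ is a sum of $|\beta_p|\le h$ rank-one matrices. The minors of $H$ of order $h+1$ thus vanish on $\mathbb F_q$. They have degree at most $(t+1)Jt<q$, so they vanish identically.

Choose $p^*$ with $|\beta_{p^*}|=h$. At $p^*$, the leading minor of order $h$ is the square of a Vandermonde determinant and so is nonzero. Hence the last row of $H$ is a combination of the others. That is, there is a monic $P(Y)=\sum_{i\le h}P_iY^i$ of degree $h$ over $\mathbb F_q(Z)$ with
$$\sum_iP_i\,s_{i+j}=0\qquad(0\le j\le J-h).\tag{1}$$

By Cramer's rule the $P_i$ have no pole at $p^*$. Their values there solve the same nonsingular system as the coefficients of $\prod_{w\in\beta_{p^*}}(Y-w)$. So the discriminant of $P$ is nonzero, and $P$ has distinct roots $\theta_1,\dots,\theta_h\in\mathbb K$.

Choose $\mu_i\in\mathbb K$ with $s_j=\sum_i\mu_i\theta_i^j$ for $j<h$. By (1), this identity holds for all $j\le J$. For $j<h$, the polynomials $s_{2j}$ and $s_j^2$ agree on $\mathbb F_q$ and have degree less than $q$, so they are equal. Therefore
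$$\sum_i(\mu_i+\mu_i^2)(\theta_i^2)^j=0\qquad(0\le j<h).$$
The $\theta_i^2$ are distinct, so every $\mu_i$ is $0$ or $1$. Take $S(\beta)=\{\theta_i:\mu_i=1\}$. ∎

**Lemma 2 (Hypercontractivity).** Let $g=\sum_\beta a_\beta\chi_\beta$ with real coefficients, where $\beta$ ranges over elements of $\mathcal B$ of height at most $t$. Then
$$\|g\|_{2m}^2\le\sum_\beta(2m)^{h(\beta)}a_\beta^2 .$$

*Proof.* The map $\beta\mapsto S(\beta)$ is injective: if $S(\beta)=S(\beta')$, then Fact 3 applies to each $\beta_p\triangle\beta'_p$.

Suppose $\beta_1+\dots+\beta_{2m}=0$. Then $S(\beta_1)\triangle\cdots\triangle S(\beta_{2m})$ has at most $J$ elements, and its power sums of orders $0,\dots,J$ vanish. By Fact 3 it is empty. Expanding the $2m$-th moment now gives
$$\mathbb E\,g^{2m}\le\mathbb E\Big(\sum_\beta|a_\beta|\prod_{\theta\in S(\beta)}\epsilon_\theta\Big)^{2m},$$
and Fact 2 finishes the proof. ∎

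### 4.2 The Test

The set $I$ indexes both provers and blocks. A *view* is a tuple $(Q_c,a_c)_{c\in I}$ of questions and bits. A *proof* is a tuple $(F_c)_{c\in I}$ of functions from questions to bits. It *passes* the view if $F_c(Q_c)=a_c$ for all $c$.

**Theorem 3.** Given $\varphi$ and $m=2^f-1$, one can sample in time $N^{\mathrm{poly}(m)}$ from a distribution on views whose questions have $\mathrm{poly}(m)\log N$ bits, such that:

- if $\varphi$ is satisfiable, there are $\mathrm{poly}(m)$ proofs such that every view in the support is passed by one of them;
- otherwise, every proof passes with probability at most $2^{1-m}$.

We prove this in the present subsection and the next.

**A separating system.** Let $r=100f$. Fix $\Gamma_1,\dots,\Gamma_r\subseteq I$ such that
$$|\{l:b\in\Gamma_l,\ c\notin\Gamma_l\}|\ge f+1\qquad\text{for all distinct }b,c\in I.\tag{2}$$
By a Chernoff bound, uniformly random sets violate (2) with probability at most $m^2e^{-25f/8}<1$. So exhaustive search finds such sets.

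Let $\mathcal C\subseteq\mathbb F_2^I$ be spanned by the linear functions of $c\in\mathbb F_2^f$ and the $r$ functions $c\mapsto[c\notin\Gamma_l]$. Then $|\mathcal C|\le2^{f+r}$.

**Formal polynomials.** Introduce variables $X_{b,p,w}$ for $b\in I$ and $p,w\in\mathbb F_q$, and variables $\Omega_1,\dots,\Omega_r$. We work with polynomials over $\mathbb F_2$ modulo the relations
$$X_{b,p,w}X_{b,p,w'}=[w=w']\,X_{b,p,w}.\tag{3}$$
Polynomials are always written in reduced form. For a table $z$, put $z^{(b)}=\sum_{p,w}z(p,w)X_{b,p,w}$.

Let $\mathcal L_l$ be the span of the variables $X_{b,p,w}$ with $b\in\Gamma_l$. Let $\mathcal P_l$ be the span of the products $x\eta$ with $x\in\mathcal L_l+\mathbb F_2\Omega_l$ and $\eta\in\mathcal L_l$. By (3), $\mathcal L_l\subseteq\mathcal P_l$.

For edges $e=(e_j)_{j\le t}$ and functions $y=(y_j:[2^s]\to\mathbb F_2)_{j\le t}$, let $y\circ\pi_e$ be the table with value $y_j(\pi_{e_j}(w))$ at $(p_j,w)$ and zero elsewhere.

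> **Algorithm 1 (Sampling a view).** All choices are uniform and independent, subject to the stated constraint.
>
> 1. For each $b\in I$, choose a tuple $e_b$ of $t$ edges, with endpoint tuples $u_b$ and $v_b$. Choose functions $y_b=(y_{b,j})_{j\le t}$. Choose a linear map $z_b:\mathbb F_2^f\to\mathcal T$ subject to $z_b(b)=y_b\circ\pi_{e_b}$.
> 2. For each $l\le r$, choose $M_l\in\mathcal P_l$ and $x_l\in\Omega_l+\mathcal L_l$.
> 3. Choose $\eta_{c,l}\in\mathcal L_l$ and $\nu_{c,b}\in\mathcal B^\perp$ for all $c,l,b$, and set
> $$W_c=\sum_{b\ne c}\big(z_b(c)+\nu_{c,b}\big)^{(b)}+\sum_{l:\,c\notin\Gamma_l}\big(M_l+x_l\eta_{c,l}\big).$$
> 4. Choose $\gamma\in\mathcal C$. Writing $\bar y_{c,j}=y_{c,j}+y_{c,j}(1)$, output
> $$Q_c=\big(u_c,\,(v_b)_{b\ne c},\,\bar y_c,\,W_c\big),\qquad a_c=\gamma_c+\sum_jy_{c,j}(1).$$

Each $W_c$ is a quadratic polynomial in $\mathrm{poly}(m)$ variables, so the questions have the stated length. Note that $W_c$ contains no variable $X_{c,p,w}$.

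**Completeness.** Let $\lambda$ satisfy every edge. Let $\sigma_b$ be the polynomial of degree less than $t$ with $\sigma_b(p_j)=\lambda(v_{b,j})$ for all $j$. For $\omega\in\mathbb F_2^r$, let $\mathrm{ev}_\omega$ be the substitution $X_{b,p,w}=[\sigma_b(p)=w]$, $\Omega=\omega$. It respects (3). For each $\omega$ and each $\gamma'\in\mathcal C$, define
$$F_c(Q_c)=\gamma'_c+\sum_j\bar y_{c,j}(\lambda(u_{c,j}))+\mathrm{ev}_\omega(W_c).$$
The right side is determined by $Q_c$. This gives at most $2^{f+2r}=\mathrm{poly}(m)$ proofs.

Given a run of Algorithm 1, choose $\omega$ so that $\mathrm{ev}_\omega(x_l)=0$ for all $l$. Identify $\sigma_b$ with its graph, which lies in $\mathcal B$. Then $\langle\nu_{c,b},\sigma_b\rangle=0$. Moreover, $\sum_jy_{c,j}(\lambda(u_{c,j}))=\langle z_c(c),\sigma_c\rangle$ because $\lambda$ satisfies the edges. Hence
$$F_c(Q_c)+a_c=\gamma'_c+\gamma_c+\sum_{b\in I}\langle z_b(c),\sigma_b\rangle+\sum_l[c\notin\Gamma_l]\,\mathrm{ev}_\omega(M_l).$$
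As functions of $c$, the last three terms lie in $\mathcal C$. So some $\gamma'$ makes this expression zero for every $c$.

### 4.3 Soundness

Let $\varphi$ be unsatisfiable and fix a proof. Put $R_c=(-1)^{F_c(Q_c)+\sum_jy_{c,j}(1)}$. The proof passes with probability
$$2^{-m}\sum_{T\subseteq I}\mathbb E\prod_{c\in T}(-1)^{\gamma_c}R_c .$$
Since $\gamma$ is independent of $(R_c)_c$, it suffices to show that
$$\Big|\mathbb E\prod_{c\in T}R_c\Big|\le2^{-m}\qquad\text{for every nonempty }T\subseteq I.\tag{4}$$

Fix $T$ and $b\in T$, and let $T'=T\setminus\{b\}$. Write $e,u,v,y,z$ for the data of block $b$. Let $\Pi$ consist of the choices in Step 1 for all other blocks, together with all choices in Step 2. Then $\Pi$ is independent of block $b$.

Fix $\Pi$ and average each $R_c$ over its own noise from Step 3. For prover $b$ the result is a function $\phi_u(y)$. For $c\ne b$ it is a function $g_{c,v}(z(c))$. All these functions are bounded by one in absolute value. The noise is independent between provers, so
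$$\mathbb E\prod_{c\in T}R_c=\mathbb E\Big[\phi_u(y)\prod_{c\in T'}g_{c,v}(z(c))\Big].\tag{5}$$

We use two observations. First, distinct elements of $I$ are linearly independent, so each $z(c)$ with $c\ne b$ is uniform in $\mathcal T$ given $e$ and $y$. Second, adding the constant function $1$ to any $y_j$ leaves $Q_b$ unchanged and negates $\phi_u$. Index the characters of $y$ by tuples $\alpha=(\alpha_j)_j$ of subsets of $[2^s]$. Then
$$\hat\phi_u(\alpha)=0\quad\text{unless every }\alpha_j\text{ is nonempty.}\tag{6}$$

**Claim 1.** For every $v$ and $c\ne b$, the Fourier coefficients of $g_{c,v}$ are supported on $\mathcal B$, and
$$\mathbb E_\Pi\sum_\beta(2m)^{h(\beta)}\hat g_{c,v}(\beta)^2\le1 .$$

*Proof.* Fix the data of all blocks other than $b$. Then $R_c=\Phi(W_c)$ for a fixed $\pm1$-valued function $\Phi$ on $\mathcal U=\sum_{l:c\notin\Gamma_l}\mathcal P_l$. By (2), $\mathcal U$ contains every summand of $W_c$. We can write
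$$W_c=z(c)^{(b)}+W^0+M+\text{noise}.$$
Here $W^0$ is fixed, and $M=\sum_{l:c\notin\Gamma_l}M_l$ is uniform in $\mathcal U$ and independent of the $x_l$. Given the $x_l$, the noise is uniform in a subspace $\mathcal N\subseteq\mathcal U$.

For a linear functional $\xi$ on $\mathcal U$, let $\beta(\xi)=\{(p,w):\xi(X_{b,p,w})=1\}$. Averaging over the noise gives
$$\hat g_{c,v}(\beta)=\sum_{\xi\perp\mathcal N,\ \beta(\xi)=\beta}\hat\Phi(\xi)(-1)^{\xi(W^0+M)} .$$
Because of the term $\nu_{c,b}$, the condition $\xi\perp\mathcal N$ forces $\beta(\xi)\in\mathcal B$. Averaging the square over $M$ and then over the $x_l$ gives
$$\mathbb E\,\hat g_{c,v}(\beta)^2=\sum_{\xi:\,\beta(\xi)=\beta}\hat\Phi(\xi)^2\,\Pr[\xi\perp\mathcal N].$$
By Parseval's identity, it remains to show that $\Pr[\xi\perp\mathcal N]\le(2m)^{-h(\beta)}$ for $\beta=\beta(\xi)$.

Choose $p$ with $|\beta_p|=h(\beta)$, and consider an index $l$ with $b\in\Gamma_l$ and $c\notin\Gamma_l$. Write $x_l=\sum_w\zeta_wX_{b,p,w}+x'$, where $x'$ involves only the other variables. If $\xi\perp\mathcal N$, then by (3) every $w\in\beta_p$ satisfies
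$$0=\xi(x_lX_{b,p,w})=\zeta_w+\xi(x'X_{b,p,w}).$$
The $\zeta_w$ are independent uniform bits, independent of $x'$. So these equations hold with probability $2^{-h(\beta)}$. By (2) there are at least $f+1$ such indices $l$, and their $x_l$ are independent. Finally, $2^{f+1}\ge2m$. ∎

Call $(\Pi,v)$ *good* if $\sum_\beta(2m)^{h(\beta)}\hat g_{c,v}(\beta)^2\le4^m$ for all $c\in T'$. By Markov's inequality, pairs that are not good contribute at most $m4^{-m}$ to the absolute value of (5).

For a good pair, let $\tilde g_c$ be the part of $g_{c,v}$ on characters of height at most $t$. Let $g_c^+$ be obtained from $\tilde g_c$ by replacing each Fourier coefficient by its absolute value. Goodness and Lemma 2 give
$$\|g_{c,v}-\tilde g_c\|_2\le2^{m-t/2},\qquad\|\tilde g_c\|_{2m}\le2^m,\qquad\|g_c^+\|_{2m}\le2^m.\tag{7}$$

Replace the $g_{c,v}$ by the $\tilde g_c$ in (5), one at a time. Apply Hölder's inequality with exponent $2$ for the difference and exponent $2m$ for each of the at most $m-2$ other factors indexed by $T'$. The total error is at most $m2^{m^2-t/2}=m4^{-m}$.

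**Claim 2.** For a good pair $(\Pi,v)$ there are coefficients $G_v(\beta)$, depending only on $(\Pi,v)$, such that
$$\mathbb E\Big[\prod_{c\in T'}\tilde g_c(z(c))\ \Big|\ e,y\Big]=\sum_\beta G_v(\beta)\,\chi_\beta(y\circ\pi_e).$$
They are supported on heights at most $mt$, and $\sum_\beta|G_v(\beta)|\le2^{m^2}$.

*Proof.* Choose a linear $\ell:\mathbb F_2^f\to\mathbb F_2$ with $\ell(b)=1$. Then $z(c)=\ell(c)z(b)+z^0(c)$, where $z^0$ is a uniform linear map with $z^0(b)=0$, independent of $(e,y)$. Expand the product. A tuple $(\beta^c)_{c\in T'}$ contributes
$$\prod_c\hat{\tilde g}_c(\beta^c)\cdot\mathbb E\prod_c\chi_{\beta^c}(z^0(c))$$
to the coefficient of $\beta=\sum_c\ell(c)\beta^c$, which has height at most $mt$. The expectation in this expression is $0$ or $1$. Therefore
$$\sum_\beta|G_v(\beta)|\le\mathbb E\prod_{c\in T'}g_c^+(z^0(c))\le2^{m^2},$$
by Hölder's inequality and (7), since each $z^0(c)$ is uniform. ∎

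Set $G_v=0$ when $(\Pi,v)$ is not good. Let $\pi_e(\beta)$ be the tuple whose $j$-th set consists of the labels with an odd number of $\pi_{e_j}$-preimages in $\beta_{p_j}$. Averaging over $y$, the remaining part of (5) equals
$$\mathbb E_{\Pi,e}\sum_\beta G_v(\beta)\,\hat\phi_u(\pi_e(\beta)).\tag{8}$$

For fixed $\Pi$, consider the following strategy in Fact 1.

- The party holding $v$ picks $\beta$ with probability $2^{-m^2}|G_v(\beta)|$, and then independently picks a uniform element of each $\beta_{p_j}$.
- The party holding $u$ picks $\alpha$ with probability $\hat\phi_u(\alpha)^2$, and then a uniform element of each $\alpha_j$.

With the leftover probability, or if a set is empty, they answer arbitrarily.

Suppose $\alpha=\pi_e(\beta)$. By (6), all $\alpha_j$ are nonempty. Each element of $\alpha_j$ has a preimage in $\beta_{p_j}$, so the parties win with probability at least $(mt)^{-t}$. Fact 1 and the choice of $s$ now give
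$$\mathbb E_e\sum_\beta2^{-m^2}|G_v(\beta)|\,\hat\phi_u(\pi_e(\beta))^2\le(mt)^t2^{-\kappa st}\le2^{-t}.$$
By Cauchy–Schwarz, (8) has absolute value at most $2^{m^2-t/2}=4^{-m}$.

The three contributions total at most $(2m+1)4^{-m}\le2^{-m}$, since $m\ge3$. This proves (4) and Theorem 3. ∎

### 4.4 From the Test to a Matrix

Identify $I$ with the nonzero elements of the field $\mathbb F=\mathbb F_{2^f}$. Let $\mathcal Q$ be the set of bit strings of the question length, and let $D$ be least with $|\mathbb F|^D\ge m2^m|\mathcal Q|$.

The rows and columns of $A$ are indexed by pairs $i=(i_0,i_1)\in\mathbb F^D\times\mathbb F^D$. Their number $n=|\mathbb F|^{2D}$ satisfies
$$m\le\log n\le\mathrm{poly}(m)\log N .$$
Give each index $i$ an independent view $(Q^i_c,a^i_c)_c$ from Theorem 3, and put $\mathrm{tag}_c(i)=i_0+c\,i_1$. Two indices $i,i'$ *conflict* if for some $c\in I$,
$$\mathrm{tag}_c(i)=\mathrm{tag}_c(i'),\qquad Q^i_c=Q^{i'}_c,\qquad a^i_c\ne a^{i'}_c .$$
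Set $A_{i,i'}=0$ if $i$ and $i'$ conflict, and $A_{i,i'}=1$ otherwise. The diagonal consists of ones.

**Lemma 3.** If $\varphi$ is satisfiable, the indices can be partitioned into $\mathrm{poly}(m)$ conflict-free sets. Otherwise, with probability at least $0.99$, every conflict-free set has size less than $12\cdot2^{-m}n$.

*Proof.* Indices whose views are passed by the same proof do not conflict. This gives the first statement.

Every conflict-free set is consistent with some function $\Psi:I\times\mathbb F^D\times\mathcal Q\to\mathbb F_2$, in the sense that $\Psi(c,\mathrm{tag}_c(i),Q^i_c)=a^i_c$ for all its members $i$ and all $c$. By the choice of $D$, there are at most $2^{2^{-m}n}$ such functions.

For fixed $\Psi$ and $i$, the functions $\Psi(c,\mathrm{tag}_c(i),\cdot)$ form a proof. So if $\varphi$ is unsatisfiable, the indices are consistent with $\Psi$ independently, each with probability at most $2^{1-m}$. A sum of independent indicators reaches a threshold $\tau$ that is at least six times its mean with probability at most $2^{-\tau}$. Take $\tau=12\cdot2^{-m}n$. A union bound gives failure probability at most $2^{-11\cdot2^{-m}n}\le2^{-11}$. ∎

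**Lemma 4.** For every choice of views, the off-diagonal ones of $A$ can be covered by $O(m^9\log n)$ all-ones rectangles.

*Proof.* Given an $\mathbb F$-linear map $H:\mathbb F^D\to\mathbb F^2$, a function $\psi:\mathcal Q\to\mathbb F_2$ and a prover $c^*\in I$, define the *signature* of $i$ to be
$$\big(Hi_0,\ Hi_1,\ \psi(Q^i_{c^*}),\ a^i_{c^*}\big).$$
There are $O(m^4)$ signatures, so they partition $A$ into $O(m^8)$ submatrices. We keep those that contain only ones.

Let $i\ne i'$ be indices that do not conflict. The difference $\mathrm{tag}_c(i)-\mathrm{tag}_c(i')$ is a nonzero affine function of $c$, so it vanishes for at most one $c\in I$. Let $c^*$ be that prover if it exists, and arbitrary otherwise. For independent uniform $H$ and $\psi$, the following both hold with probability at least $(1-m/|\mathbb F|^2)/2\ge1/4$:

- $H$ maps every nonzero tag difference of $i$ and $i'$ to a nonzero vector;
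- $\psi$ separates $Q^i_{c^*}$ from $Q^{i'}_{c^*}$ if they are different.

In that case, consider any pair of indices with the same two signatures as $i$ and $i'$. A signature determines $H\,\mathrm{tag}_c$ for every $c$, so this pair has different tags wherever $i$ and $i'$ do. If $i$ and $i'$ share the tag at $c^*$, then they have different questions or equal bits there, and the signatures force the same for the new pair. Hence the submatrix containing $(i,i')$ is kept.

Take $O(\log n)$ independent pairs $(H,\psi)$, each with all $m$ choices of $c^*$. By a union bound, with positive probability all off-diagonal ones are covered. ∎

### 4.5 Finishing the Proof

*Proof of Theorem 1.* Choose $f$ least with $m=2^f-1\ge\log K+4$, so that $m=O(\log K)$. The matrix $A$ is constructed in time $N^{\mathrm{poly}(m)}$.

Suppose $\varphi$ is satisfiable. Each conflict-free set $S$ from Lemma 3 gives an all-ones rectangle $S\times S$, and these rectangles cover the diagonal. Together with Lemma 4, this gives $\mathrm{rank}_B(A)\le\mathrm{poly}(m)\log N$. For a large enough constant $C$, this is at most $k$ and the running time is $2^{O(k)}$.

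Suppose $\varphi$ is unsatisfiable. The diagonal entries of an all-ones rectangle form a conflict-free set. By Lemma 3, with probability at least $0.99$, covering the diagonal takes more than $2^m/12>K$ rectangles. ∎

*Proof of Theorem 2.* Let $L=\log N$. In each part we choose $k$ and $K$ with $\lceil(\log K)^CL\rceil\le k$ for large $N$. We then run the supposed algorithm, with target rank $k$, on the matrix from Theorem 1.

If $\varphi$ is satisfiable, then $\mathrm{OPT}_k=0$, so with probability at least $2/3$ the output is an exact factorization of inner dimension at most $K$. Otherwise, with probability at least $0.99$, no such factorization exists. Checking the output therefore decides 3-SAT.

For part 1, take $\delta'=\delta/(3C)$, $k=\lceil L^{1/(1-\delta/2)}\rceil$ and $K=\lceil2^{k^{\delta'}}\rceil$. Then $(\log K)^CL=O(k^{1-\delta/6})$ and $k^{1-\delta}=o(L)$.

For part 2, take $k=\lceil L(\log L)^{C+1}\rceil$ and let $K=\mathrm{poly}(k)$ bound the output rank. Then $(\log K)^CL=o(k)$ and $k/(\log k)^{C+2}=o(L)$.

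In both cases the total time is $2^{2^{o(L)}}\cdot2^{O(k)}=2^{N^{o(1)}}$, a contradiction. ∎

## 5 Additional Results

**Corollary 1 (Edge clique cover).** Under the assumption of Theorem 2, both of its lower bounds hold for the problem of covering the edges of a graph by $K$ cliques, given that $k$ cliques suffice.

*Proof.* Take the bipartite graph of $A$ and turn each side into a clique. The edge clique cover number of the result lies between $\mathrm{rank}_B(A)$ and $\mathrm{rank}_B(A)+2$. The proof of Theorem 2 now applies. ∎

**Corollary 2 (Coloring and communication).** Suppose NP has no randomized quasi-polynomial-time algorithms. There are constants $C',\delta>0$ such that neither of the following can be done in quasi-polynomial time.

1. Distinguish $n$-vertex graphs that are $(\log n)^{C'}$-colorable from those with no independent set of size $n/2^{(\log n)^\delta}$.
2. Given the truth table of a function on $\{0,1\}^\ell\times\{0,1\}^\ell$, distinguish nondeterministic communication complexity at most $C'\log\ell$ from at least $\ell^\delta$.

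*Proof.* Take $m=\Theta(\log N)$ in Section 4.4. The construction then runs in quasi-polynomial time, and $m\le\log n\le\mathrm{poly}(m)$. Part 1 is Lemma 3 applied to the conflict graph. For part 2, view $A$ as a function on inputs of $\ell=\log n$ bits. Its nondeterministic communication complexity is $\lceil\log\mathrm{rank}_B(A)\rceil$. This is $O(\log m)$ when $\varphi$ is satisfiable, and otherwise at least $m-4$ with probability at least $0.99$. ∎

## References

- [ALRS98] S. Ar, R. Lipton, R. Rubinfeld, M. Sudan. Reconstructing algebraic functions from mixed data. *SIAM J. Comput.*, 1998.
- [BBB+19] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, D. Woodruff. A PTAS for $\ell_p$-low rank approximation. *SODA*, 2019.
- [BGH+15] B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra, D. Steurer. Making the long code shorter. *SIAM J. Comput.*, 2015.
- [CGTS02] M. Charikar, S. Guha, É. Tardos, D. Shmoys. A constant-factor approximation algorithm for the $k$-median problem. *JCSS*, 2002.
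- [Cha16] S. O. Chan. Approximation resistance from pairwise-independent subgroups. *J. ACM*, 2016.
- [CHHK14] P. Chalermsook, S. Heydrich, E. Holm, A. Karrenbauer. Nearly tight approximability results for minimum biclique cover and partition. *ESA*, 2014.
- [CIK16] S. Chandran, D. Issac, A. Karrenbauer. On the parameterized complexity of biclique cover and partition. *IPEC*, 2016.
- [CPP16] M. Cygan, M. Pilipczuk, M. Pilipczuk. Known algorithms for edge clique cover are probably optimal. *SIAM J. Comput.*, 2016.
- [DG15] I. Dinur, V. Guruswami. PCPs via the low-degree long code and hardness for constrained hypergraph coloring. *Israel J. Math.*, 2015.
- [Fei98] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.
- [FGL+96] U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM*, 1996.
- [FGL+18] F. Fomin, P. Golovach, D. Lokshtanov, F. Panolan, S. Saurabh. Approximation schemes for low-rank binary matrix approximation problems. arXiv:1807.07156.
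- [HT16] D. Hsu, M. Telgarsky. Greedy bi-criteria approximations for $k$-medians and $k$-means. Preprint, 2016.
- [Hua13] S. Huang. Improved hardness of approximating chromatic number. *APPROX*, 2013.
- [Kho01] S. Khot. Improved inapproximability results for MaxClique, chromatic number and approximate graph coloring. *FOCS*, 2001.
- [KPRW19] R. Kumar, R. Panigrahy, A. Rahimi, D. Woodruff. Faster algorithms for binary matrix factorization. *ICML*, 2019.
- [MW21] A. Mahankali, D. Woodruff. Optimal $\ell_1$ column subset selection and a fast PTAS for low rank approximation. *SODA*, 2021.
- [O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [Ope26] OpenAI. Manuscript on polynomial-factor hardness of the closest vector problem, 2026.
- [Raz98] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- [Sim90] H. U. Simon. On approximate solutions for combinatorial optimization problems. *SIAM J. Discrete Math.*, 1990.
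- [WY23] D. Woodruff, T. Yasuda. New subset selection algorithms for low rank approximation: offline and online. *STOC*, 2023.
- [WZ20] M. Wrochna, S. Živný. Improved hardness for $H$-colourings of $G$-colourable graphs. *SODA*, 2020.
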